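# Mallows model through Cayley metric given a partial ranking: fast exact sampling for θ ≥ 1 and NP-hardness for θ < 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Păun gave an exact sampler for the Mallows model through Cayley metric and computed the probability that given items receive given ranks. We study sampling and probabilities for an arbitrary partial ranking of $n$ items, that is, a ranking with ties. For dispersion $\theta\ge1$, we give a Markovian method that samples exactly from the conditional distribution in at most $(2\theta-1)n$ steps on average. For each fixed rational $0<\theta<1/2$, even when all ties are pairs, it is NP-hard to estimate the probability of a partial ranking within a factor $e^{c_0n}$, for some $c_0>0$. Approximate sampling in polynomial time is then impossible unless NP = RP. The hardness of estimation stops at $\theta=1/2$: there the factor $e^{\varepsilon n}$ is attainable in polynomial time for every fixed $\varepsilon>0$. These are also results on the circuit partition polynomial of Eulerian digraphs. The range $1/2<\theta<1$, and sampling at $\theta=1/2$, remain open.

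## 1 The problem and the results we need

This section states the problem, rewrites it in terms of digraphs, and quotes two published theorems.

Write $\langle n\rangle=\{1,\dots,n\}$ and $(x)_j=x(x+1)\cdots(x+j-1)$, with $(x)_0=1$. Vandermonde's identity reads
$$\sum_{j=0}^k\binom kj(x)_j(y)_{k-j}=(x+y)_k.\tag{1.1}$$

The Cayley metric on $\mathbb S_n$ is $C(\sigma,\tau)=n-\operatorname{cyc}(\tau^{-1}\sigma)$, where $\operatorname{cyc}$ counts cycles. Let $\sigma_0\in\mathbb S_n$ and $\theta>0$. Throughout, $\alpha=1/\theta$. The Mallows model through Cayley metric (see Mallows (1957) and Păun (2017)) is
$$P(\sigma)=\frac{\theta^{C(\sigma,\sigma_0)}}{(1+\theta)(1+2\theta)\cdots(1+(n-1)\theta)}=\frac{\alpha^{\operatorname{cyc}(\sigma_0^{-1}\sigma)}}{(\alpha)_n}.$$

**Definition 1.1.** Let $(A_1,\dots,A_r)$ and $(B_1,\dots,B_r)$ be partitions of $\langle n\rangle$ with $|A_v|=|B_v|=d_v\ge1$. The set
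$$K=\{\sigma\in\mathbb S_n\mid \sigma(A_v)=B_v,\ \forall v\in\langle r\rangle\}$$
is a *partial ranking* with *classes* $A_1,\dots,A_r$.

Thus the items of $A_v$ are known to occupy the ranks in $B_v$, in an unknown order (see Critchlow (1985)). The probabilities computed by Păun (2017) belong to the case in which all classes but one are singletons. We want, for arbitrary $K$, to estimate $P(K)$ and to sample from $P(\,\cdot\mid K)$. Theorem 2.2 treats $\theta\ge1$, Theorem 3.4 treats rational $\theta<1/2$, and Theorem 4.1 treats estimation at $\theta=1/2$.

**Definition 1.2.** A digraph $D$, with loops and parallel arcs allowed, is *Eulerian* if each vertex $v$ has the same number $d_v\ge1$ of incoming and outgoing arcs. Connectedness is not required. A *wiring* of $v$ is a bijection from its incoming to its outgoing arcs. A *configuration on* a vertex set $U$ is a choice of wiring at each vertex of $U$. It is *complete* if $U$ contains all vertices.

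Following the wirings of a configuration $\omega$ on $U$ partitions the arcs into closed *circuits* and open *trails*. A trail begins and ends at vertices outside $U$, and all its interior vertices are in $U$. Let $c(\omega)$ be the number of circuits. The *circuit partition polynomial* (see Martin (1977)) is
$$J(D;\alpha)=\sum_{\omega\text{ complete}}\alpha^{c(\omega)}.$$
Its exact evaluation is #P-hard in general (see Ellis-Monaghan and Sarmiento (2007) and Moore and Russell (2010)).

**Theorem 1.3.** *Given $K$ and $\sigma_0$, let $D$ have vertex set $\langle r\rangle$ and arc set $\langle n\rangle$, where arc $i$ has head $v$ if $i\in A_v$ and tail $u$ if $\sigma_0(i)\in B_u$. Then $K$ is in bijection with the complete configurations of $D$, and*
$$P(K)=\frac{J(D;\alpha)}{(\alpha)_n},\qquad P(\sigma\mid K)=\frac{\alpha^{c(\omega)}}{J(D;\alpha)},$$
*where $\omega$ corresponds to $\sigma$. Every Eulerian digraph arises in this way, with $\sigma_0=\mathrm{Id}$ and with $B_1,\dots,B_r$ consecutive intervals.*

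**Proof.** We have $\sigma\in K$ if and only if $\sigma_0^{-1}\sigma$ maps the arcs entering each vertex onto the arcs leaving it. Such a map is a complete configuration, and its cycles are the circuits. For the last assertion, number the arcs in the order of their tails. ∎

Let $\operatorname{mc}(H)$ be the largest number of edges in a cut of a graph $H$.

**Theorem 1.4 (Berman and Karpinski (1999); see also Alimonti and Kann (2000)).** *There is $\eta>0$ such that, given a loopless cubic graph $H$ with $p$ vertices and a number $z$, it is NP-hard to distinguish $\operatorname{mc}(H)\le z$ from $\operatorname{mc}(H)\ge z+\eta p$.*

**Theorem 1.5 (Grace, Walsh and Szegő; see Rahman and Schmeisser (2002)).** *Let $f$ be a symmetric polynomial of degree at most one in each variable. If $x_1,\dots,x_d$ lie in the open unit disc, then $f(x_1,\dots,x_d)=f(x,\dots,x)$ for some $x$ in this disc.*

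## 2 The Markovian method for θ ≥ 1

In this section $0<\alpha\le1$. We wire the vertices one at a time. When an attempt fails, we undo part of the earlier work in such a way that the remainder is again an exact sample.

Let $\omega$ be a configuration on $U$, let $v\notin U$, and put $d=d_v$. An *excursion* is a trail that begins and ends at $v$. Suppose that there are $k$ excursions, and put $t=d-k$. Then $t$ other trails end at $v$ and $t$ other trails begin at $v$. We call these *entering* and *leaving* trails. A wiring $w$ of $v$ joins each entering trail, possibly through some excursions, to a leaving trail. It also closes some number $\ell(w)$ of new circuits.

**Theorem 2.1.** *Fix a bijection from the entering to the leaving trails, and give weight $\alpha^{\ell(w)}$ to each wiring $w$ that induces it. The total weight is $(\alpha+t)_k$. Under the normalized weights, a given excursion lies on a circuit with probability $\alpha/(\alpha+t)$, and on the continuation of a given entering trail with probability $1/(\alpha+t)$.*

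**Proof.** Join the trails as prescribed and insert the excursions in any fixed order. When $i$ have been inserted, the next either forms a circuit by itself, with weight $\alpha$, or goes directly after one of the $t$ entering trails or $i$ earlier excursions, with weight $1$ each. Every admissible wiring arises once, which gives the total weight. For the probabilities, insert the given excursion first. ∎

A state of our chain consists of a set $U$, a configuration $\omega$ on $U$, and a set of *marked* trails of $\omega$. We start with $U=\emptyset$ and no marks, and stop when $U=\langle r\rangle$. There are two kinds of step.

*Insertion.* This step is made when there are no marks. Let $v$ be the least vertex outside $U$. One of the following outcomes is drawn.

- *Success.* For each wiring $w$ of $v$, with probability $\alpha^{\ell(w)}/d!$ we add $v$ to $U$ with wiring $w$.
- *Failure.* For each set of $j\ge1$ excursions, with probability
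$$(1-\alpha)(\alpha)_{j-1}\frac{(d-j)!}{d!}\tag{2.1}$$
we mark this set and leave $U$ and $\omega$ unchanged.

By Theorem 2.1, success has probability $t!(\alpha+t)_k/d!$. We have $(1-\alpha)(\alpha)_{j-1}=-(\alpha-1)_j$ and $(d-j)!=t!(t+1)_{k-j}$. Hence, by (1.1), the numbers (2.1) sum to $1-t!(\alpha+t)_k/d!$. They are nonnegative because $\alpha\le1$.

*Removal.* This step is made when some marked trail has more than one arc. Among such trails take the one with least first arc, and let $v\in U$ be the head of that arc. Let $m\ge1$ be the number of marked trails passing through $v$.

Delete $v$ from $U$ and erase its wiring. The numbers $k,t$ now refer to the resulting configuration. Each of the $m$ trails splits into an entering trail, possibly some excursions, and a leaving trail. These entering and leaving trails stay marked, as do the marked trails avoiding $v$. The marks on excursions are drawn afresh: among all $k$ excursions, each set of $j\ge0$ is chosen with probability
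$$\frac{(m+\alpha-1)_j\,(t-m+1)_{k-j}}{(\alpha+t)_k}.\tag{2.2}$$
These numbers are positive and sum to $1$ by (1.1).

After either kind of step, if every marked trail is a single arc, all marks are *discarded*.

Here is the first main result.

**Theorem 2.2.** *Let $\theta\ge1$, and let $K$ be any partial ranking of $n$ items with $r$ classes. The chain stops almost surely, and its final configuration gives an exact sample from $P(\,\cdot\mid K)$, independent of the number of steps. The expected number of steps is at most*
$$r+2(\theta-1)n.$$

**Proof.** *Part 1: the distribution.* The *label* $\lambda$ of a state consists of $U$ and the pairs (first arc, last arc) of the marked trails. Let $\Omega_\lambda$ be the set of configurations on $U$ that have a trail for each of these pairs. The label determines the kind of the next step and its vertex $v$.

We claim that, whenever a step can lead from $\lambda$ to $\lambda'$ (before any discarding), there is a number $\kappa(\lambda,\lambda')$ such that
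$$\sum_{\omega\in\Omega_\lambda}\alpha^{c(\omega)}\Pr\big((\lambda,\omega)\to(\lambda',\omega')\big)=\kappa(\lambda,\lambda')\,\alpha^{c(\omega')}\qquad\forall\omega'\in\Omega_{\lambda'}.\tag{2.3}$$

*Case 1. Success.* The only predecessor is the restriction of $\omega'$, and $\kappa=1/d!$.

*Case 2. Failure.* The only predecessor is $\omega'$ itself. Here $\kappa$ is (2.1), which does not involve $k$ or $t$.

*Case 3. Removal.* The two labels determine $m$ and $j$. They also determine which marked entering trail was joined to which marked leaving trail. The predecessors of $\omega'$ are its extensions by a wiring of $v$ that makes these $m$ joins. By Theorem 2.1, their total weight is
$$\alpha^{c(\omega')}(t-m)!\,(\alpha+t)_k.$$
Each leads to $\lambda'$ with probability (2.2). Since $(t-m)!(t-m+1)_{k-j}=(d-m-j)!$, we obtain
$$\kappa=(m+\alpha-1)_j\,(d-m-j)!.$$
The numbers $k,t$, which depend on $\omega'$, have cancelled. This proves (2.3).

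Discarding does not change $\Omega_\lambda$, because an arc with both ends outside $U$ is a trail of every configuration on $U$. By induction, we conclude:

(∗) Given all labels seen so far, the current configuration has distribution proportional to $\alpha^{c(\omega)}$ on $\Omega_\lambda$.

The stopping time is determined by the labels. So, once it is shown to be finite, (∗) and Theorem 1.3 give exactness and independence.

*Part 2: the number of steps.* Let $X$ be the number of arcs on circuits. Let $R$ be the number of arcs on marked trails plus the number of marks discarded so far. Discarding changes neither. We show that each step preserves
$$\mathbb E\,[(1-\alpha)X-\alpha R].\tag{2.4}$$
Only arcs on excursions at $v$ can change their contribution, so it suffices to consider one excursion.

For an insertion, condition on the current state. By Theorem 2.1, the excursion ends up on a circuit with probability
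$$\alpha\,\frac{t!\,(\alpha+t+1)_{k-1}}{d!}.$$
By (2.1) and (1.1), it is marked with probability
$$\frac{(1-\alpha)t!}{d!}\sum_{j=1}^k\binom{k-1}{j-1}(\alpha)_{j-1}(t+1)_{k-j}=(1-\alpha)\frac{t!\,(\alpha+t+1)_{k-1}}{d!}.$$
The two contributions to (2.4) cancel.

For a removal, condition on the labels before the step and on the configuration left after erasing. By (∗), the erased wiring has weights $\alpha^{\ell(w)}$, subject to the $m$ prescribed joins. By Theorem 2.1, each arc of the excursion contributed on average
$$\frac{(1-\alpha)\alpha-\alpha m}{\alpha+t}=-\alpha\,\frac{m+\alpha-1}{\alpha+t}$$
before the step. Afterwards it is on no circuit. By (2.2) and (1.1), it is marked with probability $(m+\alpha-1)/(\alpha+t)$. Its mean contribution is therefore unchanged.

Let the chain stay put after it stops. Then (2.4) is $0$ at every time, and
$$\mathbb ER=\frac{1-\alpha}{\alpha}\,\mathbb EX\le(\theta-1)n.\tag{2.5}$$

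Consider a failure and the removals that follow it before the next discarding. They take place at distinct vertices. Each of these vertices becomes the end of a marked trail, and the last arc of that trail stays marked until the discarding. So the total number of failures and removals is at most $R$. The number of successes is at most $r$ plus the number of removals. Thus at most $r+2R$ steps have been made at any time. The bound follows from (2.5) by monotone convergence. ∎

Each step needs $O(n)$ arithmetic operations and random draws. We trace the trails, draw $j$ or the event of success, and then draw a uniform $j$-subset or build a wiring as in Theorem 2.1. For rational $\theta$, all probabilities are rational and can be realized exactly with fair bits in expected polynomial time.

**Theorem 2.3.** *For every fixed rational $\theta\ge1$, there is a randomized algorithm that estimates $P(K)$ within relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in $n$ and $1/\varepsilon$.*

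**Proof.** Put $L=\lceil2n\theta\rceil$ and $\alpha_i=1-i(1-\alpha)/L$ for $0\le i\le L$. We know $J(D;\alpha_0)=\prod_vd_v!$. The ratio $J(D;\alpha_{i+1})/J(D;\alpha_i)$ is the mean of $(\alpha_{i+1}/\alpha_i)^{c(\omega)}$ for a sample drawn at $\alpha_i$. This variable lies in $[1/2,1]$, since $\alpha_{i+1}/\alpha_i\ge1-1/(2n)$ and $c(\omega)\le n$.

Estimate each ratio from $O(L/\varepsilon^2)$ independent samples and multiply. By Chebyshev's inequality, the estimate is accurate with probability at least $7/8$. Abort if the running time exceeds eight times the bound on its mean. ∎

Three comments place these results among earlier work.

First, (2.3) is a condition of the kind used in the G method. Weight the transition matrix by $\alpha^{c(\omega)-c(\omega')}$ and transpose it. Each block of the partition by labels is then a generalized stochastic matrix. The draws in Theorem 2.1 are almost uniform in the sense of Păun (2017), and are those of the Chinese restaurant process.

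Second, keeping an exact sample on a smaller set after a rejection is the randomness recycler idea of Fill and Huber (2000). Exact formulas for the discarded work occur in cycle popping (Wilson (1996)) and partial rejection sampling (Guo, Jerrum and Liu (2019)). Our contribution is the pair of rules (2.1), (2.2) and the conserved quantity (2.4).

Third, for connected $D$, the limit $\alpha\to0$ gives uniform Euler tours, which can be sampled exactly (Kandel et al. (1996)). If $D$ is the directed medial graph of a plane graph, the model is the self-dual random-cluster model with $q=\alpha^2$. For $q\le1$, that case is covered by the approximate sampler of Anari et al. (2019). We know of no earlier polynomial-time sampler for general Eulerian digraphs and $0<\alpha<1$.

**Example 2.4.** Let $n=4$, $\sigma_0=\mathrm{Id}$, $A_1=B_2=\{3,4\}$ and $A_2=B_1=\{1,2\}$. Then $K=\{(3412),(4321),(3421),(4312)\}$ in one-line notation, and $D$ has two arcs in each direction between its two vertices.

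Vertex $1$ is wired uniformly, which creates two excursions at vertex $2$. The next step succeeds with two circuits with probability $\alpha^2/2$, and with one circuit with probability $\alpha/2$. It marks exactly one excursion with probability $1-\alpha$, and both with probability $\alpha(1-\alpha)/2$. After a failure, vertex $1$ is removed and two or four marks are discarded.

The output probabilities are thus proportional to $\alpha^2,\alpha^2,\alpha,\alpha$, as required. The expected number of discarded marks is
$$\frac{2(1-\alpha)+2\alpha(1-\alpha)}{\alpha(1+\alpha)/2}=4(\theta-1),$$
in agreement with (2.5).

## 3 The hardness result for θ < 1/2

In this section $\alpha>2$ is a fixed rational number, and $\gamma=\alpha-1>1$. We encode the cuts of a loopless cubic graph $H$ with $p$ vertices in an Eulerian digraph $D_H$.

The construction has parameters $\beta>0$, $0<\varepsilon<1/2$, and a large integer $s$. None depends on $H$. Put
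$$x=\frac{\alpha}{(1+\alpha)^s-1},\qquad N=\lfloor\beta/x\rfloor,\qquad M=\lfloor\varepsilon N\rfloor.$$
As $s\to\infty$, we have $N\to\infty$, $xN\to\beta$ and $M/N\to\varepsilon$.

*Rings.* For each vertex $u$ of $H$, take $N$ directed circles, called the rings of $u$. They receive vertices when the switches are attached.

*Links.* For each edge $uv$ of $H$, take $M$ links. A link has two vertices $q,q'$, one arc from $q'$ to $q$, and two arcs from $q$ to $q'$. One of the last two is *assigned* to $u$ and the other to $v$. Arrange all links in one cyclic order. Join $q'$ of each link to $q$ of the next by an arc, called a *connector*.

A link can be wired in four ways. Two of them lead the incoming connector through all three arcs to the outgoing connector. In each of the other two, one assigned arc forms a *free circuit* with the return arc, and the other assigned arc joins the connectors.

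*Switches.* To put a switch between two arcs, subdivide them by new vertices $w_1$ and $w_s$. Add vertices $w_2,\dots,w_{s-1}$, and arcs $w_i\to w_{i+1}$ and $w_{i+1}\to w_i$ for $1\le i<s$. We put one switch between every two rings of the same $u$. We also put one between every ring of $u$ and every link arc assigned to $u$. The order of the subdivision points is arbitrary.

This defines $D_H$. All its in-degrees and out-degrees are $2$. Its number $n$ of arcs is a constant multiple of $p$.

Each $w_i$ has an incoming and an outgoing arc on either side. It either *reflects*, wiring each side to itself, or *transmits*. If all $w_i$ transmit, the two subdivided arcs exchange their continuations, and we call the switch *crossed*. If $j\ge1$ of them reflect, both arcs keep their continuations, and $j-1$ circuits lie inside the switch. So the crossed state has weight $1$, and the uncrossed states have total weight
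$$\sum_{j\ge1}\binom sj\alpha^{j-1}=\frac1x.$$

Let $\mathbb E$ refer to the following independent choices: each link is wired uniformly, and each switch is crossed with probability $x/(1+x)$. Let $c$ count the circuits not lying inside a switch. Then
$$J(D_H;\alpha)=4^{\#\text{links}}\,(1+1/x)^{\#\text{switches}}\;\mathbb E\alpha^c.\tag{3.1}$$

The *base circuits* are those obtained from the chosen link wirings with no switch crossed. They are the rings, the free circuits, and one *backbone* containing all connectors. Form the graph whose vertices are the base circuits and whose edges are the crossed switches. Call a component *good* if it is a tree and does not contain the backbone.

Crossing a switch between different circuits merges them, so a good component yields one circuit. Hence $c=T+Y$, where $T\le2Np$ is the number of good components and $Y$ counts the circuits from all other components.

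**Theorem 3.1.** *Fix $\beta,\varepsilon$ and $\delta>0$. For all sufficiently large $s$ and every $H$,*
$$\mathbb E\big[\alpha^c\,\mathbf 1_{\{Y>\delta Np\}}\big]\le e^{-Np}.$$

**Proof.** Let $\Gamma$ be the graph whose nodes are the rings and links, and whose edges are the connectors and crossed switches. Each circuit traces a closed walk in $\Gamma$. Altogether these walks use each connector once, forwards, and each crossed switch once in each direction.

Suppose that the edges of one walk contain no cycle. Then it uses each of its edges in both directions. It therefore uses no connector, and it returns through every switch by which it leaves a base circuit. So the circuit covers a whole component without the backbone. This component is a tree, because a cycle in it would give a closed walk in $\Gamma$ without repeated edges. Thus the walk of every circuit counted by $Y$ contains a cycle.

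Fix an integer $L\ge1$. Let $X$ be the number of crossed switches, and let $\nu$ be the largest number of edge-disjoint cycles of length at most $L$ in $\Gamma$. At most $(2X+Np)/L$ walks are longer than $L$. The at most $L\nu$ edges of a largest family meet every cycle of length at most $L$, and each edge belongs to at most two walks. Hence
$$Y\le(2X+Np)/L+2L\nu.$$

There are at most $2Np$ nodes. Each meets at most $3N$ switches and two connectors, and two nodes share at most one switch. So $\mathbb EX\le3\beta Np$, and independence gives $\mathbb Ee^X\le e^{6\beta Np}$.

For large $s$ there are more than $L$ links, so every cycle of length at most $L$ contains a switch. Choose a starting node, a path from it, and a closing switch. This shows that the expected number of such cycles is at most
$$2Np\cdot L(3\beta+2)^L\cdot x\le\mu:=2\beta L(3\beta+2)^Lp.$$
Edge-disjoint cycles occur independently. Therefore $\Pr(\nu\ge j)\le\mu^j/j!$, and $\mathbb Ee^{a\nu}\le\exp(e^a\mu)$ for $a\ge0$.

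Given $a>0$, take $L\ge4a$. Since $\mu/p$ does not depend on $N$, the Cauchy–Schwarz inequality gives, for large $s$,
$$\mathbb Ee^{aY}\le e^{Np/4}\,(\mathbb Ee^X)^{1/2}\,(\mathbb Ee^{4aL\nu})^{1/2}\le e^{(3\beta+1)Np}.$$
For $a>\log\alpha$, the expectation in the theorem is thus at most
$$\alpha^{2Np}\,e^{-(a-\log\alpha)\delta Np}\,e^{(3\beta+1)Np}.$$
It remains to take $a$ large enough. ∎

For $y,y'\in[0,1]$, define
$$\begin{aligned}
Q(y)&=\tfrac12\big(y^2+(1-y)^2/\gamma\big),\qquad \varphi_\beta(y)=\gamma\, e^{\beta((1-y)/\gamma-y)},\\
\Phi_\beta(y)&=-y\log y-(1-y)\log(1-y)+(1-y)\log\gamma+\beta Q(y),\\
\Psi_\beta(y,y')&=\beta(y+y')+\log\big(4+\varphi_\beta(y)+\varphi_\beta(y')\big).
\end{aligned}$$
For $\rho\in[0,1]^{V(H)}$, put
$$F(\rho)=\sum_{u\in V(H)}\Phi_\beta(\rho_u)+\varepsilon\sum_{uv\in E(H)}\Psi_\beta(\rho_u,\rho_v).$$

**Theorem 3.2.** *Fix $\beta$ and $\varepsilon$. The following hold as $s\to\infty$, uniformly in $H$.*

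*(i) For a number $k_1$ not depending on $H$,*
$$\log J(D_H;\alpha)=k_1p+N\max F+o(Np).$$

*(ii) There is a randomized polynomial-time map from complete configurations to vectors $\rho$ with this property. If $\omega$ has distribution proportional to $\alpha^{c(\omega)}$, then, for each fixed $\delta>0$, we have $F(\rho)\ge\max F-\delta p$ with probability tending to $1$.*

**Proof.** A *colouring* makes each base circuit red or green, is constant on components, and makes the backbone red. Its weight is
$$\gamma^{\#\text{green base circuits}\,-\,\#\text{crossed switches between green circuits}}.$$
Its *profile* $\rho$ records the proportion $\rho_u$ of red rings of each $u$. Let $W(\rho)$ be the expected total weight of the colourings with profile $\rho$.

Summed over its colours, a component contributes at most $1+\gamma=\alpha$, because it is connected and $\gamma>1$. Each component yields at least one circuit. Hence
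$$\mathbb E\alpha^c\ge\max\Big(1,\sum_\rho W(\rho)\Big).\tag{3.2}$$

To compute $W(\rho)$, fix the link wirings and the colours first, and then average over the switches. Apart from a common factor $1/(1+x)$, a switch contributes $1+x$ if both ends are red, $1+x/\gamma$ if both are green, and $1$ otherwise. Put
$$R_u=\rho_uN,\quad G_u=N-R_u,\quad a_u=(1+x)^{R_u},\quad g_u=(1+x/\gamma)^{G_u}.$$
A link can be entirely red in each of its four wirings. In two of them it can instead have a green free circuit. Therefore $4^{\#\text{links}}(1+x)^{\#\text{switches}}W(\rho)$ equals
$$\prod_u\binom N{R_u}\gamma^{G_u}(1+x)^{\binom{R_u}2}(1+x/\gamma)^{\binom{G_u}2}\prod_{uv}\big(4a_ua_v+\gamma g_ua_v+\gamma a_ug_v\big)^M.$$
By Stirling's formula, uniformly in $\rho$ and $H$,
$$\log W(\rho)=k_2p+NF(\rho)+o(Np),\tag{3.3}$$
where $k_2$ depends on neither. There are $(N+1)^p=e^{o(Np)}$ profiles, and $\Phi_\beta,\Psi_\beta$ are uniformly continuous. So
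$$\log\sum_\rho W(\rho)=k_2p+N\max F+o(Np).\tag{3.4}$$

We now define the map in (ii). Colour each good component green with probability $\gamma/\alpha$, independently. Colour everything else red, and return the profile. For an outcome with $g$ green components, the probability multiplied by $\alpha^c$ is
$$\alpha^{T+Y}(\gamma/\alpha)^g(1/\alpha)^{T-g}=\alpha^Y\gamma^g.$$
This is $\alpha^Y$ times the weight of the colouring. Let $\Pr_*$ be the distribution of the profile when $\omega$ is distributed as in (ii). By Theorem 3.1, for each fixed $\delta'>0$, all large $s$, and every set $\mathcal B$ of profiles,
$$\mathbb E\alpha^c\cdot{\Pr}_*(\mathcal B)\le\alpha^{\delta'Np}\sum_{\rho\in\mathcal B}W(\rho)+e^{-Np}.\tag{3.5}$$

Take for $\mathcal B$ all profiles. As $\delta'$ is arbitrary, (3.1), (3.2), (3.4) and (3.5) prove (i).

Next take $\mathcal B=\{\rho\mid F(\rho)<\max F-\delta p\}$ and $\delta'=\delta/(2\log\alpha)$. By (3.2)–(3.5),
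$${\Pr}_*(\mathcal B)\le e^{-\delta Np/2+o(Np)}+e^{-Np}.$$
This proves (ii). ∎

Let $\operatorname{cut}(\rho)$ be the number of edges of $H$ with exactly one end in $\{u\mid\rho_u>1/2\}$.

**Theorem 3.3.** *For every $\delta>0$, there are $\beta>0$, $0<\varepsilon<1/2$, $b>0$ and $k_3$, none depending on $H$, such that*
$$F(\rho)\le k_3p+b\,(\operatorname{cut}(\rho)+\delta p)\quad\forall\rho,\qquad\max F\ge k_3p+b\,(\operatorname{mc}(H)-\delta p).$$

**Proof.** Put
$$\beta_0=\frac{2\gamma\log\gamma}{\gamma-1},\qquad \xi_0=\frac{\gamma-1}{\gamma+1}>0.$$
Substitute $y=(1+\xi)/2$. In $(1-y)\log\gamma+\beta_0Q(y)$ the terms linear in $\xi$ cancel. So $\Phi_{\beta_0}$ is even in $\xi$, with derivative
$$\xi\,\frac{\operatorname{artanh}\xi_0}{\xi_0}-\operatorname{artanh}\xi.$$
The function $(\operatorname{artanh}\xi)/\xi$ is strictly increasing on $(0,1)$. Thus $\Phi_{\beta_0}$ attains its maximum $\Phi^*$ exactly at $\xi=\pm\xi_0$, that is, at
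$$y_-=1/\alpha<1/2\qquad\text{and}\qquad y_+=\gamma/\alpha>1/2.$$

Since $Q(y_+)-Q(y_-)=\xi_0(1-1/\gamma)/2\ne0$, we can choose a real $h$ such that
$$\Theta(y,y')=\Psi_{\beta_0}(y,y')+\tfrac h3\big(Q(y)+Q(y')\big)$$
has the same value $\Theta_0$ at $(y_-,y_-)$ and $(y_+,y_+)$. Write $\varphi_\pm=\varphi_{\beta_0}(y_\pm)$. These two numbers differ, so strict concavity of the logarithm gives
$$b_0:=\Theta(y_-,y_+)-\Theta_0=\log(4+\varphi_-+\varphi_+)-\frac{\log(4+2\varphi_-)+\log(4+2\varphi_+)}2>0.$$

Take $\beta=\beta_0+h\varepsilon$ and let $\varepsilon\to0$. As $H$ is cubic, we have, uniformly in $\rho$ and $H$,
$$F(\rho)=\sum_u\Phi_{\beta_0}(\rho_u)+\varepsilon\sum_{uv}\Theta(\rho_u,\rho_v)+O(\varepsilon^2p).\tag{3.6}$$
Put $b=\varepsilon b_0$ and $k_3=\Phi^*+\frac32\varepsilon\Theta_0$. If every $\rho_u$ is $y_-$ or $y_+$, then (3.6) equals $k_3p+b\operatorname{cut}(\rho)+O(\varepsilon^2p)$. This gives the lower bound for small $\varepsilon$.

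For the upper bound, let $\hat y=y_+$ if $y>1/2$, and $\hat y=y_-$ otherwise. Let $\Lambda$ be a Lipschitz constant of $\Theta$ in each variable. By (3.6),
$$F(\rho)\le k_3p+b\operatorname{cut}(\rho)+p\sup_y\big[\Phi_{\beta_0}(y)-\Phi^*+3\Lambda\varepsilon|y-\hat y|\big]+O(\varepsilon^2p).$$
Fix $\zeta>0$. Where $|y-\hat y|\le\zeta$, the bracket is at most $3\Lambda\varepsilon\zeta$. Elsewhere $\Phi^*-\Phi_{\beta_0}(y)$ is bounded away from $0$, so the bracket is negative for small $\varepsilon$. The supremum is therefore $o(\varepsilon)$, which proves the upper bound. ∎

We can now prove the second main result.

**Theorem 3.4.** *Let $0<\theta<1/2$ be a fixed rational number. Consider partial rankings $K$ of $n$ items in which every class has two items, with $\sigma_0=\mathrm{Id}$.*

*(i) There is $c_0=c_0(\theta)>0$ such that it is NP-hard to estimate $P(K)$ within a factor $e^{c_0n}$.*

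*(ii) Unless NP = RP, no randomized polynomial-time algorithm produces, for every such $K$, a sample within total variation distance $1/2$ of $P(\,\cdot\mid K)$.*

**Proof.** By Theorem 1.3, we may work with $J(D_H;\alpha)$ and the configurations of $D_H$. Take $\eta$ from Theorem 1.4, put $\delta=\eta/10$, and choose $\beta,\varepsilon,b,k_3$ by Theorem 3.3. For fixed $s$, the digraph $D_H$ can be built in polynomial time.

(i) By Theorems 3.2(i) and 3.3, for a sufficiently large fixed $s$,
$$\big|\log J(D_H;\alpha)-(k_1+Nk_3)p-bN\operatorname{mc}(H)\big|\le2\delta bNp.$$
Since $n/p$ is constant, we can choose $c_0>0$ with $c_0n\le\delta bNp$. An estimate within a factor $e^{c_0n}$ then determines $\operatorname{mc}(H)$ within $3\delta p$. Using fixed rational approximations to the constants adds an error of at most $\delta p$. As $4\delta<\eta/2$, this decides the problem in Theorem 1.4.

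(ii) Apply Theorem 3.2(ii) with $b\delta$ in place of $\delta$. For a sufficiently large fixed $s$, an exact sample yields $F(\rho)\ge\max F-b\delta p$ with probability at least $9/10$. By Theorem 3.3, such a profile satisfies
$$\operatorname{cut}(\rho)\ge\operatorname{mc}(H)-3\delta p.$$
A sampler within distance $1/2$ yields such a cut with probability at least $2/5$. Simulating the colouring with polynomially many fair bits leaves this probability above $1/3$. Accepting when $\operatorname{cut}(\rho)>z$ decides the problem in Theorem 1.4 with one-sided error. Hence NP = RP. ∎

We add three comments on the origin of the ingredients.

First, the two maxima of $\Phi_{\beta_0}$ express the discontinuous transition of the mean-field random-cluster model for $q>2$ (Bollobás, Grimmett and Janson (1996)). The red and green weights adapt the rank-two approximation of Bencs, Borbényi and Csikvári (2023). The comparison of cycles with components goes back to work on random transpositions, such as Berestycki and Durrett (2006).

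Second, coexisting phases were used to encode cuts by Sly (2010). Goldberg and Jerrum (2012) used the random-cluster transition to show that the ferromagnetic Potts model is as hard to approximate as the number of independent sets in a bipartite graph. We obtain NP-hardness because of the links. The two assigned arcs of a link compete for one return arc, and this makes neighbouring vertices of $H$ prefer opposite phases.

Third, hardness results are known for sums of $\alpha^{\operatorname{cyc}(\sigma)}$ over general permutation groups (see Goldberg and Jerrum (2013)). Here the sum is over a coset of a group generated by disjoint transpositions. The difficulty lies entirely in the position of this coset relative to $\sigma_0$.

## 4 The value θ = 1/2

This section shows that Theorem 3.4(i) does not extend to the endpoint of its range, unless P = NP.

**Theorem 4.1.** *Let $\theta=1/2$. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm estimates $P(K)$ within a factor $e^{\varepsilon n}$, for every partial ranking $K$ and every $\sigma_0$.*

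**Proof.** Take $D$ from Theorem 1.3 and define
$$f(z)=\frac1{\prod_vd_v!}\sum_{\omega\text{ complete}}\ \prod_{O\text{ circuit of }\omega}\big(1+z^{|O|}\big).$$
Then $J(D;2)=f(1)\prod_vd_v!$. Expanding the product gives
$$f(z)=\sum_Sz^{|S|}\prod_v\binom{d_v}{s_v}^{-1},\tag{4.1}$$
where $S$ runs over the sets of arcs with equally many, say $s_v$, entering and leaving each $v$. Indeed, $S$ is a union of circuits for exactly $\prod_vs_v!(d_v-s_v)!$ configurations.

We show that $f$ has no zero in the open unit disc. Give each arc $i$ a variable $x_i$ at its head and a variable $y_i$ at its tail. With $e_j$ the elementary symmetric polynomials, put
$$f_v=\sum_{j=0}^{d_v}\binom{d_v}j^{-1}e_j(x_i:i\text{ enters }v)\;e_j(y_i:i\text{ leaves }v).$$
When all $x_i=x$ and all $y_i=y$, this is $(1+xy)^{d_v}$. By two applications of Theorem 1.5, $f_v$ is nonzero when its variables lie in the open unit disc. The same holds for $\prod_vf_v$.

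Suppose that $a_0+a_1x+a_2y+a_3xy\ne0$ for $|x|,|y|<1$. Setting $y=x$ shows that $a_0\ne0$ and $|a_3|\le|a_0|$. Hence $a_0+a_3z\ne0$ for $|z|<1$. Apply this replacement to $\prod_vf_v$ for each pair $(x_i,y_i)$ in turn, and then set all new variables equal to $z$. The result is (4.1), which proves the claim.

Consequently $f(z)=\prod_{i=1}^n(1-\zeta_iz)$ with $|\zeta_i|\le1$. Choose a rational $z_0\in(0,1)$ with $\log(1/z_0)\le\varepsilon/3$. The coefficients of $f$ are nonnegative, so
$$0\le\log f(1)-\log f(z_0)\le\varepsilon n/3.$$
Moreover,
$$\log f(z_0)=-\sum_{j\ge1}\frac{z_0^j}j\sum_{i=1}^n\zeta_i^j.$$
The terms with $j>m$ contribute at most $nz_0^{m+1}/(1-z_0)$ in absolute value. This is at most $\varepsilon n/3$ for a constant $m=m(\varepsilon)$. By Newton's identities, the first $m$ power sums are determined by the coefficients of $f$ up to degree $m$. These coefficients are found from (4.1) by listing the sets of at most $m$ arcs. Exponentiating the truncated sum to sufficient accuracy gives the estimate. ∎

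We close with two comments.

First, this proof uses established tools. The contraction is due to Asano (1970), who used it for the Heisenberg ferromagnet. The weight $2$ per cycle represents that model (Tóth (1993)). Truncating the logarithm is the method of Barvinok (2016).

Second, we prove nothing for $1/2<\theta<1$, and Theorem 4.1 gives no sampler at $\theta=1/2$. For $1/2\le\theta<1$ the numbers (2.1) are negative, while Theorem 3.3 needs $\gamma>1$. We conjecture that the conclusion of Theorem 4.1 holds for every rational $\theta$ in this range.
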